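# A Short Proof of Convergence of the Three-Step Iteration for Multivalued Mappings in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Zuo's convergence results for the three-step mean iteration. The setting is a convex subset of a uniformly convex Banach space and a multivalued mapping with bounded proximinal values, a fixed point, and a nonexpansive best approximation operator. All seven of Zuo's control conditions are treated by one argument, which uses only the definition of uniform convexity. The iterates converge to a fixed point strongly if the mapping is hemicompact, and weakly if the domain is weakly compact and Opial's condition holds. Under Condition (A) they converge strongly, and the limit is a fixed point if the domain is closed. An example shows that this proviso, absent from the original statement, cannot be dropped.

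## 1. Introduction

Throughout, $K$ is a nonempty convex subset of a Banach space $X$, and $d(x,A)=\inf_{u\in A}\|x-u\|$. A set $A$ is *proximinal* if this infimum is attained for every $x$. We write $P(K)$ for the nonempty bounded proximinal subsets of $K$, and

$$H(A,B)=\max\Big\{\sup_{u\in A}d(u,B),\ \sup_{v\in B}d(v,A)\Big\}$$

for the Hausdorff distance. A mapping $T:K\to P(K)$ has fixed point set $F(T)=\{p\in K:p\in Tp\}$ and best approximation operator

$$P_T(x)=\{u\in Tx:\|x-u\|=d(x,Tx)\}.$$

This operator is *nonexpansive* if $H(P_T(x),P_T(y))\le\|x-y\|$ for all $x,y\in K$.

Nadler [1] proved the contraction principle for multivalued mappings. The iterations of Mann [2] and Ishikawa [3] were adapted to multivalued nonexpansive mappings by several authors, among them Song and Wang [4], who assumed $Tp=\{p\}$ at fixed points. Shahzad and Zegeye [5] avoided that assumption by iterating with $P_T$. Three-step schemes are studied in [6] for single-valued mappings and in [7, 8] for multivalued ones. Zuo [9] considered the scheme, with $x_0\in K$,

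$$\begin{aligned}
z_n&=\bar a_nx_n+a_ns_n, & \bar a_n&=1-a_n,\\
y_n&=\bar b_nx_n+c_ns_n+b_nt_n, & \bar b_n&=1-b_n-c_n,\\
x_{n+1}&=\bar\alpha_nx_n+\gamma_ns_n+\beta_nt_n+\alpha_nr_n, & \bar\alpha_n&=1-\alpha_n-\beta_n-\gamma_n.
\end{aligned}\tag{1.1}$$

All coefficients, barred or not, lie in $[0,1]$, and the points $s_n\in P_T(x_n)$, $t_n\in P_T(z_n)$, $r_n\in P_T(y_n)$ are chosen arbitrarily.

Suppose that $X$ is uniformly convex, $P_T$ is nonexpansive and $F(T)\ne\emptyset$. The main result of [9] is that each of seven conditions on the coefficients forces $d(x_n,Tx_n)\to0$, and hence convergence under standard further hypotheses. The two hypotheses used for strong convergence are the following.

**Definition 1.1.** $T$ is *hemicompact* if every sequence $\{u_n\}$ in $K$ with $d(u_n,Tu_n)\to0$ has a subsequence converging to a point of $K$. Following Senter and Dotson [10], $T$ satisfies *Condition (A)* with respect to $\{x_n\}$ if $d(x_n,Tx_n)\ge f(d(x_n,F(T)))$ for all $n$, where $f:[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes exactly at $0$.

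The only earlier proof of these results known to us is the one in [9]. It imports a four-point inequality of Xu's type [11] and a three-point lemma of Schu's type [12], both found in [6]. It then works through the conditions in some thirty displayed formulas, with a nested extraction of subsequences, and refers to [4] for parts of the convergence theorems.

We use two elementary observations instead. The first is that $P_T(x)$ lies on a sphere centred at $x$. This gives one inequality that contains all we need about $T$. The second is that shifting weight between two terms of a convex combination, in both directions, exhibits it as a midpoint. Applied to the three lines of (1.1), this gives a triangular array of limits from which all seven conditions can be read off. The additional assumption in [9] that $T$ is generalized nonexpansive is not needed.

Both observations have antecedents. Reducing a two-point combination to a midpoint is the idea of Groetsch's lemma [13]; see [14, Lemma 2.1]. One half of our first inequality is a multivalued form of condition (E) of [15], and related estimates occur in work on endpoints [16]. The comparisons (3.3) below are those of [9], with a different justification, and have a single-valued model in [17]. Passing from $x_{n+1}$ back to $y_n$ and $z_n$ is also done in [9], for three of the conditions. The final deductions of convergence are the classical ones of [10, 18].

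## 2. Preliminaries

The space $X$ satisfies *Opial's condition* [18] if $u_n\rightharpoonup q$ and $v\neq q$ imply

$$\limsup_n\|u_n-q\|<\limsup_n\|u_n-v\|.$$

It is *uniformly convex* if for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that

$$\|w+e\|\le1,\quad\|w-e\|\le1,\quad\|e\|\ge\varepsilon\quad\Longrightarrow\quad\|w\|\le1-\delta(\varepsilon).\tag{2.1}$$

**Lemma 2.1.** *Let $T:K\to P(K)$ with $P_T$ nonexpansive. For $x,y\in K$ and every $v\in P_T(y)$,*

$$\big|\,\|x-v\|-d(x,Tx)\,\big|\le\|x-y\|.\tag{2.2}$$

*Proof.* Every $u\in P_T(x)$ has $\|x-u\|=d(x,Tx)$, so the left side is at most $\|u-v\|$. The infimum over $u$ is $d(v,P_T(x))\le H(P_T(y),P_T(x))\le\|x-y\|$. □

**Lemma 2.2.** *Let $X$ be uniformly convex, $p\in X$ and $0\le\rho_n\le M$. Let $w_n$ be a convex combination of points of the closed ball $B(p,\rho_n)$, two of whose terms are $\lambda_nu_n$ and $\mu_nv_n$. If $\rho_n-\|w_n-p\|\to0$, then $\lambda_n\mu_n\|u_n-v_n\|\to0$.*

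*Proof.* Put $e_n=\lambda_n\mu_n(u_n-v_n)$. Since $\lambda_n\mu_n\le\min\{\lambda_n,\mu_n\}$, both $w_n\pm e_n$ are convex combinations of the same points, so they lie in $B(p,\rho_n)$. If $\|e_n\|\ge\varepsilon>0$, then $\rho_n\ge\varepsilon$, and (2.1), scaled to this ball, gives $\rho_n-\|w_n-p\|\ge\varepsilon\,\delta(\varepsilon/M)$. This can happen for only finitely many $n$. □

## 3. Main Results

Statements 3.1–3.5 are numbered as their counterparts in [9].

**Lemma 3.1.** *Let $T:K\to P(K)$ with $P_T$ nonexpansive, let $p\in F(T)$, and let $\{x_n\}$ be given by (1.1). Put $h_n(u)=\|x_n-p\|-\|u-p\|$. Then $h_n\ge0$ at $s_n,z_n,t_n,y_n,r_n$, and*

$$h_n(x_{n+1})\ \ge\ \alpha_nh_n(y_n)+\beta_nh_n(z_n)\ \ge\ (\alpha_nb_n+\beta_n)h_n(z_n)\ \ge\ 0.\tag{3.1}$$

*In particular, $\|x_n-p\|$ is nonincreasing and therefore converges.*

*Proof.* The function $h_n$ is concave and vanishes at $x_n$. By (2.2) with $x=p$, we have $h_n(v)\ge h_n(u)$ whenever $v\in P_T(u)$. Following (1.1), we obtain in turn

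$$h_n(s_n)\ge0,\qquad h_n(t_n)\ge h_n(z_n)\ge0,\qquad h_n(r_n)\ge h_n(y_n)\ge b_nh_n(z_n),$$

and then (3.1). □

**Lemma 3.2.** *Let $K$ be a nonempty convex subset of a uniformly convex Banach space $X$. Let $T:K\to P(K)$ have a fixed point, with $P_T$ nonexpansive, and let $\{x_n\}$ be given by (1.1). Assume one of the following.*

- (i) $\liminf_n\alpha_n>0$, *together with one of*
  - (a) $\limsup_n(\alpha_n+\beta_n+\gamma_n)<1$ *and* $\limsup_n(b_n+c_n)<1$;
  - (b) $0<\liminf_n\beta_n\le\limsup_n(\alpha_n+\beta_n+\gamma_n)<1$ *and* $\limsup_nc_n<1$;
  - (c) $0<\liminf_nb_n\le\limsup_n(b_n+c_n)<1$ *and* $\limsup_na_n<1$;
  - (d) $0<\liminf_nc_n\le\limsup_n(b_n+c_n)<1$.
- (ii) $0<\liminf_n\beta_n\le\limsup_n(\alpha_n+\beta_n+\gamma_n)<1$ *and* $\limsup_na_n<1$.
- (iii) $0<\liminf_n\gamma_n\le\limsup_n(\alpha_n+\beta_n+\gamma_n)<1$.
- (iv) $\liminf_n(\alpha_nb_n+\beta_n)>0$ *and* $0<\liminf_na_n\le\limsup_na_n<1$.

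*Then $d(x_n,Tx_n)\to0$.*

*Proof.* Write $S_n=\|x_n-s_n\|=d(x_n,Tx_n)$, $U_n=\|x_n-t_n\|$ and $R_n=\|x_n-r_n\|$. Fix $p\in F(T)$ and put $\rho_n=\|x_n-p\|\le\rho_0$.

By Lemma 3.1, the points $x_n,s_n,t_n,r_n$ lie in $B(p,\rho_n)$, and $h_n(x_{n+1})=\rho_n-\rho_{n+1}\to0$. By (3.1), also $h_n(y_n)\to0$ under (i), and $h_n(z_n)\to0$ under (iv). Apply Lemma 2.2 to the combinations $x_{n+1}$, $y_n$ and $z_n$, pairing $x_n$ with each of the other points:

$$\begin{array}{llll}
\bar\alpha_n\gamma_nS_n\to0,\quad&\bar\alpha_n\beta_nU_n\to0,\quad&\bar\alpha_n\alpha_nR_n\to0\quad&\text{always},\\[2pt]
\bar b_nc_nS_n\to0,&\bar b_nb_nU_n\to0&&\text{under (i)},\\[2pt]
\bar a_na_nS_n\to0&&&\text{under (iv)}.
\end{array}\tag{3.2}$$

Lemma 2.1 gives $S_n\le U_n+\|x_n-z_n\|$ and $S_n\le R_n+\|x_n-y_n\|$. Hence, by (1.1),

$$(1-a_n)S_n\le U_n,\qquad(1-c_n)S_n\le R_n+b_nU_n.\tag{3.3}$$

It remains to cancel the coefficients whose lower limits are assumed positive.

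- Under (iii), (i)(d) or (iv), the first column of (3.2) gives $S_n\to0$.
- Under (ii) or (i)(c), the second column gives $U_n\to0$. Since $\limsup_na_n<1$, (3.3) gives $S_n\to0$.
- Under (i)(a) or (i)(b), the third column gives $R_n\to0$ and the second gives $b_nU_n\to0$. Since $\limsup_nc_n<1$, (3.3) gives $S_n\to0$. □

Under the hypotheses of Lemma 3.2, inequality (2.2) now yields

$$\|x_n-v\|\le\|x_n-q\|+o(1)\qquad\text{for all }q\in K,\ v\in P_T(q).\tag{3.4}$$

So if a subsequence converges strongly to $q\in K$, it also converges to $v$. Then $q=v\in Tq$, and $q$ is a fixed point.

**Theorem 3.3.** *Assume the hypotheses of Lemma 3.2, and let $T$ satisfy Condition (A) with respect to $\{x_n\}$. Then $\{x_n\}$ converges strongly to a point $q$ in the closure of $F(T)$, and $q$ is a fixed point if and only if $q\in K$. In particular, if $K$ or $F(T)$ is closed in $X$, then $\{x_n\}$ converges strongly to a fixed point of $T$.*

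*Proof.* Lemma 3.2 and Condition (A) give $d(x_n,F(T))\to0$. For $m\ge n$ and $p\in F(T)$, Lemma 3.1 gives $\|x_m-x_n\|\le2\|x_n-p\|$. Thus $\|x_m-x_n\|\le2d(x_n,F(T))$, so $\{x_n\}$ is Cauchy, and its limit $q$ has $d(q,F(T))=0$. If $q\in K$, then $q\in F(T)$ by (3.4). The converse is trivial. □

**Theorem 3.4.** *Assume the hypotheses of Lemma 3.2, and let $T$ be hemicompact. Then $\{x_n\}$ converges strongly to a fixed point of $T$.*

*Proof.* By Lemma 3.2, a subsequence converges to some $q\in K$, and $q\in F(T)$ by (3.4). Since $\|x_n-q\|$ is nonincreasing, $x_n\to q$. □

**Theorem 3.5.** *Assume the hypotheses of Lemma 3.2. If $K$ is weakly compact and $X$ satisfies Opial's condition, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof.* Suppose $x_{n_k}\rightharpoonup q\in K$, and take $v\in P_T(q)$. Opial's condition and (3.4) force $v=q$. Thus $q\in F(T)$, and $\ell(q)=\lim_n\|x_n-q\|$ exists by Lemma 3.1. If $q'\ne q$ were another weak subsequential limit, Opial's condition would give both $\ell(q)<\ell(q')$ and $\ell(q')<\ell(q)$. Since $K$ is weakly compact, every subsequence has a further subsequence converging weakly in $K$. All these limits coincide, so the whole sequence converges weakly to that fixed point. □

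**Remark 3.6.** Theorem 3.3 of [9] asserts convergence to a fixed point with no closedness assumption, and in that literal form it is false. In the Euclidean plane, take the convex set $K=[0,1]^2\setminus\{(0,0)\}$ and $T(\xi,\eta)=\{(\xi,\eta/2)\}$. Then $T=P_T$ is nonexpansive, hence also generalized nonexpansive in the sense of [9]. Moreover $F(T)=(0,1]\times\{0\}$ and $d(x,Tx)=\frac12d(x,F(T))$, so Condition (A) holds. Take $\gamma_n=\frac12$ and $a_n=b_n=c_n=\alpha_n=\beta_n=0$, which satisfies (iii). From $x_0=(0,1)$ we get $x_n=(0,(3/4)^n)\to(0,0)\notin K$. Thus the qualification in our Theorem 3.3 is unavoidable. Lemma 3.2 and Theorems 3.4 and 3.5 require no hypothesis beyond those of [9].

**Remark 3.7.** Lemma 2.1 also repairs a step in the original proof. Formula (3.12) of [9] uses $\|s_n-r_n\|\le H(P_T(x_n),P_T(y_n))$, which can fail for arbitrary selections. On the closed unit disc of $\mathbb C$, the mapping $Tx=P_T(x)=\{ix,-ix\}$ is nonexpansive. If $y_n=x_n\ne0$, $s_n=ix_n$ and $r_n=-ix_n$, then the left side is positive and the right side is zero. Inequality (2.2) holds for every selection. For the same reason, Theorem 3.5 needs no compactness of the values of $T$.
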